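# Preference-Based Multi-Agent Reinforcement Learning: The Curse of Multiagents, Repeated Labels and Dataset Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much labeling and diversity an offline preference dataset needs before a Nash equilibrium of an $m$-player Markov game can be learned from polynomially many samples. With numerical rewards, unilateral coverage by a product behavior policy is enough. We prove that with one Bradley–Terry label per trajectory pair it is not. Binary-action games require $2^{m-o(m)}$ pairs at constant accuracy, coverage and horizon, and this exponent is optimal. A complete Plackett–Luce ranking of the dataset still leaves the problem exponential.

Two resources remove the obstruction: (1) $k$ independent labels per pair, and (2) demonstrations whose unknown returns fill the return range at resolution $\Delta$. At bounded horizon, the threshold for learning an $\epsilon$-Nash equilibrium from polynomially many pairs is $k/\Delta=\Theta(\log(m/\epsilon))$. The upper bounds assume no structure on rewards or transitions.

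**Keywords:** multi-agent reinforcement learning · preference feedback · dataset diversity · curse of multiagents

## 1 Introduction

Systems of interacting agents are hard to equip with hand-written rewards, so one would like to train them from comparisons of their trajectories. Zhang et al. (2024) formalized this as offline preference-based multi-agent reinforcement learning (PbMARL). They identified unilateral coverage as the relevant data condition: the data should cover an equilibrium and every deviation from it by one player.

Their work leaves two questions. First, its guarantee depends on the dimension of a linear model, which for an unstructured game is exponential in the number of players. Can preference-based learning scale with the number of agents? Second, several of its experiments benefit from mixing agents of different skill into the data. Does such diversity supply anything beyond coverage?

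We show that the two questions have a common answer. With many randomizing players, a joint action almost never appears twice. The learner can then only average labels over different joint actions. An average of win probabilities does not determine an average of rewards, and equilibria are defined by the latter. Repeated labels and graded demonstrations supply the missing information.

### 1.1 Contributions and Technical Novelties

**1. An Exponential Separation Between Preferences and Rewards.** Under constant unilateral coverage, any fixed number of labels per pair leads to sample complexity $2^{m-o(m)}$ (Theorem 1). The same games need only polynomially many reward observations (Proposition 1). All returns lie in $[0,1]$, so saturation of the logistic link plays no role. Exponential bounds also hold for complete rankings and for cooperative games with team-level labels (Theorems 2 and 4).

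**2. A Necessary and Sufficient Amount of Repetition and Diversity.** The problem is exponential when $k/\Delta\le c\log(m/\epsilon)$ (Theorem 3). At bounded horizon it is polynomial when $k/\Delta$ exceeds a larger multiple of the same logarithm (Theorems 5 and 6). Labels per pair and skill levels are therefore interchangeable, and their product is what matters.

**3. Algorithms Without a Reward Model.** We convert labels into nearly unbiased estimates of the return, and then minimize a pessimistic Nash gap. With dense enough demonstrations, one label per pair suffices, and the sample size is polynomial in the horizon as well.

## 2 Related Works

**Reinforcement Learning from Human Feedback.** The offline guarantees of Zhu et al. (2023) and Zhan et al. (2023) scale with the complexity of a reward class. Wang et al. (2023), Jia et al. (2025) and Ren and Xie (2026) give settings in which preferences cost little more than rewards, apart from constants of the link function. These results also pay for a reward class. Our lower bounds show that preferences can force this cost where rewards do not.

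**Offline MARL.** Unilateral coverage is due to Cui and Du (2022a) and Zhong et al. (2022). Cui and Du (2022b) introduced surrogate minimization and obtained rates in $\sum_i|\mathcal A_i|$ from reward feedback. Their passage from empirical to population coverage uses a burn-in inversely proportional to the smallest positive occupancy, so we prove the reward-feedback bound that we need. Zhang et al. (2024) and Nika et al. (2026) study preferences in linear Markov games, with bounds polynomial in the dimension. Our results are consistent with theirs.

**Identifiability from Comparisons.** The closest negative result is that of Siththaranjan et al. (2023): comparisons do not identify expected utility when some context is hidden. Gölz et al. (2025) quantify a related loss for heterogeneous annotators. In our setting nothing is hidden, the Bradley–Terry model is exact, and return differences are identifiable from unlimited data. The other players' actions act as hidden context only because they rarely repeat.

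**Techniques.** Moment matching for lower bounds follows Lepski et al. (1999) and Wu and Yang (2016). Our ranking construction uses the alternatives of Lehmann (1953). The repeated-label estimator is a truncated form of inverse binomial sampling (DeGroot, 1959; van Opheusden et al., 2020). The demonstration estimator uses rational interpolation in the style of Newman (1964). The clipped occupancy recursion is adapted from Huang et al. (2023).

## 3 Preliminaries

**General-sum Markov Games.** There are $m$ players, $S$ states, a horizon $H$ and a fixed initial state. Player $i$ has actions $\mathcal A_i$, and $A=\sum_i|\mathcal A_i|$. Transitions $\mathbb P_h(\cdot\mid s,\mathbf a)$ and rewards $r_{h,i}(s,\mathbf a)\in[0,1]$ depend arbitrarily on the joint action. The return $R_i(\tau)=\sum_h r_{h,i}(s_h,\mathbf a_h)$ of every feasible trajectory lies in $[0,B]$, where $1\le B\le H$.

All policies, including the behavior policy $\pi^b$, are Markov product policies. We write $d_h^\pi$ for the occupancy measure, $d_h^b=d_h^{\pi^b}$, and $V_i^\pi=\mathbb E_\pi R_i$. A policy is an $\epsilon$-Nash equilibrium if
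$$\text{Nash-Gap}(\pi):=\sum_{i}\Big[\max_{\pi_i'}V_i^{\pi_i',\pi_{-i}}-V_i^\pi\Big]\le\epsilon .$$
The $i$-th summand is the *regret* of player $i$.

**Unilateral Coverage.** Following Cui and Du (2022b), we measure coverage at the population level. The behavior policy has *unilateral coverage $C$* if some Nash equilibrium $\pi^*$ satisfies
$$d_h^{\pi_i,\pi^*_{-i}}(s,\mathbf a)\le C\,d_h^b(s,\mathbf a)\qquad\text{for all } i,\pi_i,h,s,\mathbf a .$$

**Preference Datasets.** A dataset contains $n$ pairs $(\tau,\tau')$, and its $2n$ trajectories are independent. For each pair, each player $i$ gives $k$ labels in $\{\pm1\}$. All labels are conditionally independent, with
$$\Pr(y=1\mid\tau,\tau')=\sigma\big(R_i(\tau)-R_i(\tau')\big),\qquad\sigma(x)=\frac1{1+e^{-x}} .$$

- In a *plain* dataset, every trajectory is drawn from $\pi^b$. The case $k=1$ is the protocol of Zhang et al. (2024). For plain datasets we set $\Delta=1$.
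- A *diversified* dataset also uses $L$ fixed feasible trajectories $\tau^1,\dots,\tau^L$, called demonstrations. Each trajectory is drawn from $\pi^b$ with probability $1/2$ and is otherwise a uniformly random demonstration. Its source is recorded. The dataset has *resolution* $\Delta\in(0,1]$ if, for each player $i$, every point of $[0,B]$ is within $\Delta$ of some $R_i(\tau^l)$.

The letters $c$ and $K$ denote positive absolute constants, which may change between occurrences. We write $x_\pm=\max\{\pm x,0\}$.

## 4 Dataset Theory for Many Agents

The lower bounds use a small class of problems: binary actions, $B=1$, $H\le2$, unilateral coverage $20$, and $O(1/\Delta)$ states and demonstrations. For plain datasets they use only $H=1$. We call an algorithm *$\epsilon$-successful* if it outputs an $\epsilon$-Nash equilibrium with probability at least $2/3$ on every $m$-player problem of this class. It may be told $\pi^b$, the transitions and the returns of the demonstrations.

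### 4.1 Unilateral Coverage is Insufficient

**Theorem 1.** *Fix $k\ge1$, $\Delta\in(0,1]$ and $\gamma>0$. For all sufficiently large $m$, every $\frac1{200}$-successful algorithm needs $n\ge2^{(1-\gamma)m}$ pairs.*

At this sample size, joint actions do repeat, but only within small clusters of comparisons. We construct two reward distributions that have different equilibria and exactly the same label distribution on every small cluster. The proof is in Appendix A.2.

For $H=1$ and known $\pi^b$, the exponent is optimal by a standard argument. Least squares over a $1/n$-grid of reward tables estimates return differences with mean squared error $\widetilde O(2^m/n)$ under $\pi^b\otimes\pi^b$. Minimize the estimated gap among policies whose unilateral deviations have density ratio at most $20$. By Cauchy–Schwarz, the resulting Nash gap is $\widetilde O(m\sqrt{2^m/n})$.

Asking annotators for longer rankings does not solve the problem.

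**Theorem 2.** *Suppose that $n$ trajectories are drawn from $\pi^b$, and each player $i$ independently supplies one Plackett–Luce ranking of all of them, with weights $e^{R_i(\tau)}$. For $m\ge K$, every $\frac1{200}$-successful algorithm needs $n\ge c\,2^{m/2}$.*

The proof is in Appendix A.3.

### 4.2 Logarithmic Repetition or Diversity is Necessary

**Theorem 3.** *Let $m\ge K$ and $2^{-m/10}\le\epsilon\le\frac1{200}$. If $k/\Delta\le c\log(m/\epsilon)$, every $\epsilon$-successful algorithm needs $n\ge c\,2^{m/4}$ pairs.*

The obstruction does not depend on conflicting interests, or on summing regrets over players.

**Theorem 4.** *Consider binary-action games with $H=1$, a common reward, uniform $\pi^b$ and unilateral coverage $4$. Suppose that each pair in a plain dataset receives $k$ labels in total. If $m\ge K$, $k\le cm$ and $n\le2^{m/20}$, then for every algorithm there is such a game in which the expected regret of player 1 is at least $e^{-Kk}$.*

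Both proofs are in Appendix A.4.

### 4.3 Logarithmic Repetition or Diversity is Sufficient

We now allow any Markov game with unilateral coverage $C$, and any $\epsilon,\delta\in(0,1)$. The learner knows $B$, $C$ and $\Delta$. It does not know $\pi^b$, the transitions, or any return.

**Theorem 5.** *For a plain dataset with $k\ge Ke^B\log(2mH/\epsilon)$, an $\epsilon$-Nash equilibrium can be learned with probability $1-\delta$ from*
$$n=\widetilde O\big(m^3B^2H^4C^2SA/\epsilon^2\big)\ \text{pairs}.$$

**Theorem 6.** *For a diversified dataset with $k/\Delta\ge K\log(2mH/\epsilon)$, an $\epsilon$-Nash equilibrium can be learned with probability $1-\delta$ from*
$$n=C^2SA\cdot\mathrm{poly}(m,H,L,1/\epsilon)\cdot\log(2/\delta)\ \text{pairs}.$$
*The degree of the polynomial is an absolute constant.*

The algorithms are described next, and the proofs are in Appendix B. At bounded horizon, Theorems 3, 5 and 6 determine the threshold for $k/\Delta$ up to a constant factor.

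## 5 Algorithmic Techniques

### 5.1 High-level Methodology

**Step 1: Scoring.** We attach to each behavior trajectory a number whose conditional mean is nearly its return.

**Definition 1.** A random vector $Z\in\mathbb R^m$ is a *$(G,\eta)$-score* for $\tau\sim\pi^b$ if there are constants $b_i$ such that, for every $i$, almost surely,
$$|Z_i|\le G,\qquad\big|\mathbb E[Z_i\mid\tau]-R_i(\tau)-b_i\big|\le\eta .$$

**Step 2: Offline MARL.** We evaluate policies by reweighting the scores, and minimize a surrogate for the Nash gap.

### 5.2 Scores from Labels

For a plain dataset, let $y_1,\dots,y_k$ be the labels of player $i$ on a pair. We use
$$Z_i=\sum_{j=1}^k\frac{\mathbf 1\{y_1=\dots=y_j=1\}-\mathbf 1\{y_1=\dots=y_j=-1\}}{j}.\tag{1}$$

For a diversified dataset, put $g_j(x)=\sigma(x)\sigma(-x)^j$. The probability that $\tau$ first beats $\tau^l$ at label $j+1$ is $g_j(R_i(\tau)-R_i(\tau^l))$. Appendix B.2 constructs a linear combination of these probabilities that equals $R_i(\tau)$ plus a constant, up to an error exponentially small in $k/\Delta$. Its coefficients are at most exponentially large in $k/\Delta$. Replacing the probabilities by indicators gives a score.

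### 5.3 Pessimism from Missing Mass

Split the scored trajectories into two halves. From the first half, compute the empirical state frequencies and each player's empirical policy, taken to be uniform at unvisited states. Their product is $\widehat d_h^b(s,\mathbf a)$. Also compute the average $\widehat Z_{h,i}(s)$ of $Z_i$ over trajectories with $s_h=s$, taken to be zero if there are none.

Let $\widehat{\mathbb E}$ denote the average over the second half. For a policy $\pi$, let $f_1$ be the point mass at the initial state, and define
$$w_h(s,\mathbf a)=\min\Big\{\frac{f_h(s)\pi_h(\mathbf a\mid s)}{\widehat d_h^b(s,\mathbf a)},\,C\Big\},\qquad f_{h+1}(s')=\widehat{\mathbb E}\big[w_h(s_h,\mathbf a_h)\mathbf 1\{s_{h+1}=s'\}\big].$$
We set $w_h=0$ where $\widehat d^b_h=0$. With $\omega_h=w_h\widehat d^b_h$, put
$$\widehat V_i(\pi)=\sum_h\widehat{\mathbb E}\big[w_h(s_h,\mathbf a_h)\,(Z_i-\widehat Z_{h,i}(s_h))\big],\qquad U(\pi)=\sum_h\big(1-\|\omega_h\|_1\big)_+ .$$
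The penalty $U$ measures the mass lost to clipping. The output $\widehat\pi$ minimizes the continuous function
$$\widehat{\mathrm{Gap}}(\pi)=\sum_i\Big[\max_{\pi_i'}\,(\widehat V_i+BU)(\pi_i',\pi_{-i})-(\widehat V_i-BU)(\pi)\Big].$$

**Proposition 1.** *Suppose that $\pi^b$ has unilateral coverage $C$. Given $2n$ i.i.d. samples $(\tau,Z)$ in which $Z$ is a $(G,\eta)$-score, with probability $1-\delta$,*
$$\text{Nash-Gap}(\widehat\pi)\le KmH\Big[\eta+(G+BH)\,C\sqrt{\frac{mSA\log(2mH/\delta)}{n}}\Big].$$

An observed total reward is an $(H,0)$-score, even when rewards are random. Proposition 1 therefore also gives the polynomial side of the separation. Its proof is in Appendix B.1.

## 6 Discussion

Coverage controls whether the data visit the right joint actions. With preference feedback and many agents, the data must also allow win probabilities to be converted into mean rewards. Repeated labels and graded demonstrations meet this second requirement, and a logarithmic amount of them is necessary and sufficient. This gives diversity a provable role apart from coverage, although we do not claim that it explains any particular experiment.

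The results have limits. They are statistical, and the surrogate minimization is not computationally efficient. The upper bounds assume a product behavior policy, and their polynomials are not optimized. Theorem 1 gives no explicit bound on how large $m$ must be, whereas Theorem 3 is quantitative. The best dependence of $k$ on $B$ for plain datasets remains open.

## A Missing Proofs in Sections 4.1 and 4.2

### A.1 The Hard Games

A *triple* $\nu=(\nu_0,\nu_+,\nu_-)$ consists of three finitely supported distributions on $[0,1]$ whose means satisfy $u_0-u_\pm\ge1/4$. Put
$$\ell(\nu)=2u_0-u_+-u_-\in[\tfrac12,2],\qquad p(\nu)=\frac{u_0-u_+}{\ell(\nu)}\in[\tfrac15,\tfrac45].$$

Given a triple and an integer $M$, we define a random one-step game with actions $\pm1$.

- There are $m'$ *noise players*, where $m'$ is the largest even number not exceeding $m-2M$. They play matching pennies in pairs, with rewards in $\{0,1\}$. Their joint action $z$ takes $N=2^{m'}$ values.
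- For each $j\le M$ there is a *chooser* with action $a_j$ and a *partner* with action $b_j$. The partner receives $\mathbf 1\{a_j\ne b_j\}$, and the chooser receives $r_j(a_j,b_j,z)$.
- The entry $r_j(a,b,z)$ has *type* $0$ if $a=b$, and type $a$ otherwise. Entries of type $t$ are drawn from $\nu_t$. All entries are drawn independently, once, when the game is created.
- A leftover player, if there is one, receives zero.

Fix two triples $\nu,\nu'$ with $\rho=|p(\nu)-p(\nu')|>0$. We use the same behavior policy for both. Partners play $+1$ with probability $p(\nu)$, and everyone else plays uniformly.

**Lemma 1.** *Suppose that*
$$M\rho\le\tfrac14,\qquad\zeta:=3N^{-1/4}\le\frac{\rho}{400},\qquad8MNe^{-2\sqrt N}\le0.01.\tag{2}$$
*Draw the game from either triple, and let $p$ be the value associated with that triple. With probability at least $0.99$:*

*(a) the behavior policy has unilateral coverage $20$;*

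*(b) every policy with Nash gap at most $M\rho/20$ satisfies $\big|\frac1M\sum_j\beta_j-p\big|<\rho/2$, where $\beta_j=\Pr(b_j=1)$.*

*Proof.* Subtract its prior mean from each of the $4M$ functions $r_j(a,b,\cdot)$. By Hoeffding's inequality and (2), with probability $0.99$ all Fourier coefficients of these functions on $\{\pm1\}^{m'}$ have modulus at most $N^{-1/4}$. Assume this event.

Under a product distribution on $z$, the expectation of each $r_j(a,b,\cdot)$ is then within $N^{-1/4}\prod_v(1+|\mathbb Ez_v|)$ of its prior mean. Let $X_j$ be the advantage of action $+1$ over $-1$ for chooser $j$. With prior means in place of the entries, this advantage would be
$$\beta_j(u_0-u_-)-(1-\beta_j)(u_0-u_+)=\ell\,(\beta_j-p).$$
Hence
$$|X_j-\ell\,(\beta_j-p)|\le\zeta\qquad\text{whenever }\textstyle\sum_v|\mathbb Ez_v|\le\frac1{40}.\tag{3}$$

(a) Let everyone except the partners play uniformly. By (3) and continuity, some $\beta_j$ within $2\zeta$ of $p$ makes $X_j=0$. With these choices every player is indifferent, so the profile is a Nash equilibrium. All action probabilities of the behavior policy are at least $1/5$. The density ratio of a unilateral deviation is therefore at most
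$$5\big(1+5(\rho+2\zeta)\big)^M\le5e^{1.26}<20 .$$

(b) The regrets of a noise pair $(v,v')$ sum to $(|\mathbb Ez_v|+|\mathbb Ez_{v'}|)/2$. The Nash gap is at most $1/80$, so (3) applies.

Fix $j$, and write $\alpha=\Pr(a_j=1)$ and $\beta=\beta_j$. The chooser and partner have total regret
$$(1-\alpha)(X_j)_++\alpha(X_j)_-+(1-\beta)(1-2\alpha)_++\beta(1-2\alpha)_- .$$
We claim that this is at least $|\beta-p|/8-\zeta$. Suppose that $\beta\ge p$. If $\alpha\le3/4$, the first term gives the claim. Otherwise the last term is at least $\beta/2$, which also gives it. The case $\beta<p$ is symmetric.

Summing over $j$ yields $\sum_j|\beta_j-p|\le8M(\rho/20+\zeta)<M\rho/2$. ∎

**Adding demonstrations.** Let $L=\lceil1/\Delta\rceil$. For a diversified dataset, prepend a step with zero reward. Regardless of the actions, this step leads to the game above with probability $1/2$, and otherwise to a uniformly random one of $L$ new states. In the $l$-th new state, everyone receives $l/L$. The behavior policy is uniform at all added states.

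One trajectory through each new state gives demonstrations of resolution $\Delta$. Coverage is preserved, and Nash gaps are halved.

**Reduction to testing.** Suppose that (2) holds and $\epsilon\le M\rho/40$. By Lemma 1, an $\epsilon$-successful algorithm identifies the triple with probability at least $2/3-0.01$ under either hypothesis. Thus the two distributions of the dataset, averaged over the random game, must satisfy
$$\mathrm{TV}>1/4 .\tag{4}$$

A *design* is a finite directed multigraph without loops or isolated vertices, in which each vertex is marked by a type or by one of the constants $l/L$, $1\le l\le L$. Given a triple, draw a value from $\nu_t$ independently at each vertex of type $t$. Then draw $k$ Bradley–Terry labels on every edge. Two triples are *$J$-twins* if they give the same label distribution on every design with fewer than $J$ edges.

**Lemma 2.** *Let $J\ge2$, let $\nu,\nu'$ be $J$-twins, and suppose that (2) holds and $\epsilon\le M\rho/40$. Then every $\epsilon$-successful algorithm needs $n>N^{1-1/J}/(40J)$.*

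*Proof.* Suppose that $n\le N^{1-1/J}/(40J)$. The trajectories have the same distribution under both hypotheses and are independent of the tables.

Link two pairs if they share a value of $z$. If a connected cluster contains at least $J$ pairs, there is a sequence of $J$ distinct pairs in which each pair after the first is linked to an earlier one. This has probability at most $n^J(4J/N)^{J-1}\le1/800$. The probability that some pair contains the same $z$ twice is at most $n/N\le1/80$.

Condition on trajectories for which neither event occurs. The labels of one chooser in one cluster come from a design with fewer than $J$ edges. Its vertices are the table entries and constant returns involved. Different choosers and clusters use independent entries. The labels of all other players do not depend on the triple. The conditional label distributions are therefore equal, contradicting (4). ∎

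### A.2 Unilateral Coverage is Insufficient

Write $[x]$ for the point mass at $x$.

**Lemma 3.** *For all $k$, $L$ and $J\ge2$, there are $J$-twins with $0<\rho\le1/20$.*

*Proof.* Consider the triples $([1],\mu,[0])$ with $\mu$ finitely supported in $(0,\frac12)$. For these, $p$ is a continuous and strictly decreasing function of the mean $u(\mu)$.

Let $F(\mu)$ list the probabilities of all label outcomes on all designs with fewer than $J$ edges. This is a finite vector. Each coordinate has the form $\int\psi\,d\mu^{\otimes v}$, where $\psi$ is bounded and real analytic on $\mathbb R^v$. It suffices to find arbitrarily close distributions with the same $F$ and different $u$.

For a finite set $X\subset(0,\frac12)$, the map $F$ is polynomial on the affine space of signed measures on $X$ of total mass one. The derivative of its $d$-th coordinate at $\mu$, in a direction $q$ of mass zero, is $\int\phi_{d,\mu}\,dq$. Here $\phi_{d,\mu}(x)$ is obtained by setting one argument of $\psi$ to $x$, integrating the others against $\mu$, and summing over the choice of argument. This function does not depend on $X$, and it is bounded and real analytic on $\mathbb R$. The rank of $dF$ is the dimension of the span of the restrictions $\phi_{d,\mu}|_X$ modulo constants.

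Let $r$ be the largest such rank over all $X$ and all distributions $\mu$ with support exactly $X$. Fix a maximizer $(X,\mu)$.

On $(0,\frac12)$, the function $x$ is not in the span of $1$ and the $\phi_{d,\mu}$. Otherwise analytic continuation would make $x$ bounded on $\mathbb R$. So $x$ and the $\phi_{d,\mu}$ span at least $r+1$ dimensions modulo constants, and they already do so on some finite set $X'\supseteq X$ in $(0,\frac12)$.

On measures supported in $X'$, the map $(F,u)$ thus has rank at least $r+1$ at $\mu$, and hence throughout a neighborhood of $\mu$. Choose a distribution $\widetilde\mu$ in that neighborhood with support exactly $X'$. Near $\widetilde\mu$, the rank of $F$ is at least $r$, and by maximality it equals $r$.

By the constant rank theorem, the fiber of $F$ through $\widetilde\mu$ is locally a manifold with tangent space $\ker dF$. Since $(F,u)$ has larger rank than $F$, the derivative $du$ does not vanish on this space. So $u$ is nonconstant on every neighborhood of $\widetilde\mu$ in the fiber. ∎

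*Proof of Theorem 1.* Fix $J\ge2$ with $1/J<\gamma$, and take the twins of Lemma 3. Put $M=\lfloor1/(4\rho)\rfloor$, so that $1/5\le M\rho\le1/4$. Neither $M$ nor $\rho$ depends on $m$, and $N\ge2^{m-2M-1}$. For large $m$, condition (2) holds, and Lemma 2 gives
$$n>N^{1-1/J}/(40J)\ge2^{(1-\gamma)m}.\qquad∎$$

This proof applies unchanged to any real analytic link $\mathbb R\to[0,1]$, including the probit link.

### A.3 Complete Rankings

*Proof of Theorem 2.* For $v\in[0,0.1]$, let $W_1,W_2,\dots$ be independent, each equal to $1-v$ or $1+v$ with equal probability. Set $(n_0,n_+,n_-)=(4,2,3)$, and let $\nu_t^v$ be the distribution of
$$\log\frac{W_1+\dots+W_{n_t}}{1.8}\in[0,1].$$

A Plackett–Luce ranking is the order in which independent exponential clocks with rates $e^{R}$ ring. Suppose that items have independent rewards drawn from these distributions. The clock of an item of type $t$ is then distributed as the minimum of $n_t$ elementary clocks, each with its own random rate $W/1.8$. All elementary clocks are i.i.d. with a continuous distribution, so their order is uniformly random. Given the types, the distribution of the ranking therefore does not depend on $v$.

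On the other hand, $u_t=\log(n_t/1.8)-v^2/(2n_t)+O(v^3)$. Thus $\nu^v$ is a triple for small $v$, and
$$\frac{p(\nu^v)}{1-p(\nu^v)}=\frac{\log2+v^2/8}{\log(4/3)+v^2/24}+O(v^3).$$
Since $\log2\ne3\log(4/3)$, some fixed small $v$ gives $0<\rho\le1/20$ for the triples $\nu^0$ and $\nu^v$.

Take $M=\lfloor1/(4\rho)\rfloor$. Then $N\ge c\,2^m$, and (2) holds for large $m$. If $n\le\sqrt N/2$, all sampled values of $z$ are distinct with probability at least $7/8$. On that event the rankings have the same distribution under both triples, contradicting (4). ∎

### A.4 Logarithmic Repetition or Diversity is Necessary

**Lemma 4.** *For all $k,L\ge1$, there are a finitely supported distribution $\mu$ on $[0,\log2]$ and a signed measure $q$ of mass zero such that $|q|\le\mu$, $\int x\,dq\ge e^{-KkL}$, and*
$$\int\sigma(x-l/L)^j\,q(dx)=0,\qquad\iint\sigma(x-y)^j\,q(dx)\mu(dy)=0$$
*for all $1\le j\le k$ and $1\le l\le L$.*

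*Proof.* Increasing $k$ by one if needed, assume that $k$ is even. Put
$$D=k(L+1),\qquad\lambda=e^x,\qquad Q(\lambda)=\prod_{l=0}^L(\lambda+e^{l/L})^k .$$
Let $\|\cdot\|$ be the maximum norm over the $D+2$ nodes $\lambda_i=1+i/(D+1)$, $0\le i\le D+1$. Consider any function of the form
$$f=\beta x+\beta'+\sum_{l=0}^L\sum_{j=1}^k\alpha_{lj}\,\sigma(x-l/L)^j=\beta\log\lambda+\frac{P(\lambda)}{Q(\lambda)},\qquad\deg P\le D .$$
We first show that, for some $\kappa=K^{-D}\le1$,
$$\|f\|\ge\kappa\Big(|\beta|+\sum_j|\alpha_{0j}|\Big).\tag{5}$$

*Bounding $\beta$.* Take the divided difference of $Qf$ over all the nodes. It has order $D+1$, so it annihilates $P$. Recall that $\log\lambda=\int_0^\infty\big(\frac1{1+t}-\frac1{\lambda+t}\big)dt$, and note that $(Q(\lambda)-Q(-t))/(\lambda+t)$ is a polynomial in $\lambda$ of degree $D-1$. The divided difference of $Q\log\lambda$ therefore has modulus
$$\int_0^\infty\frac{Q(-t)}{\prod_i(\lambda_i+t)}\,dt\ge5^{-D-2}.$$
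Here $Q(-t)\ge0$ because $k$ is even, and the bound comes from $t\in[0,\frac12]$.

The nodes are equally spaced and $\|Q\|\le5^D$. So the divided difference of $Qf$ has modulus at most
$$\frac{(2(D+1))^{D+1}}{(D+1)!}\,5^D\|f\|\le(2e)^{D+1}5^D\|f\| .$$
Hence $|\beta|\le K^D\|f\|$, and consequently $\|P\|\le K^D\|f\|$.

*Bounding $\alpha_{0j}$.* For complex $|\lambda|\le2$, Lagrange interpolation gives
$$|P(\lambda)|\le\|P\|\sum_i\frac{(4(D+1))^{D+1}}{i!\,(D+1-i)!}\le(8e)^{D+1}\|P\| .$$
On the circle $|\lambda+1|=1/(2L)$ we have $|\lambda+e^{l/L}|\ge l/(2L)$ for $l\ge1$. Therefore $|Q|\ge\big(L!/(2L)^{L+1}\big)^k\ge K^{-D}$ on this circle, and $|P/Q|\le K^D\|f\|$ there.

By Cauchy's estimate, the coefficients of $(\lambda+1)^{-j}$, $1\le j\le k$, in the Laurent expansion of $P/Q$ at $-1$ are at most $K^D\|f\|$ in modulus. Only the terms with $l=0$ contribute to them. Substituting $(\lambda+1)^{-1}=1-\sigma(x)$ gives $\sum_j|\alpha_{0j}|\le k2^kK^D\|f\|$. This proves (5).

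*Constructing the measures.* Let $\mu$ be the mixture that gives weight $1-\kappa/2$ to $[0]$ and weight $\kappa/2$ to the uniform distribution on the points $\log\lambda_i$. The functions $\phi_j(x)=\int\sigma(x-y)^j\mu(dy)$ satisfy $\|\phi_j-\sigma^j\|\le\kappa/2$. Let $\mathcal V$ be the span of $1$, the $\phi_j$, and the functions $\sigma(x-l/L)^j$ with $l\ge1$.

If $g\in\mathcal V$ has coefficients $\alpha_j$ on the $\phi_j$, then (5) gives
$$\|x+g\|\ge\kappa\Big(1+\sum_j|\alpha_j|\Big)-\frac\kappa2\sum_j|\alpha_j|\ge\kappa .$$
By $\ell_\infty$–$\ell_1$ duality, some signed measure $q_0$ on the nodes has $\|q_0\|_1=1$, annihilates $\mathcal V$, and satisfies $\int x\,dq_0\ge\kappa$. Take $q=\kappa q_0/(2D+4)$. ∎

*Proof of Theorem 3.* For $t\in(0,1]$, consider
$$\nu=([1],\ \mu+tq,\ \mu-tq),\qquad\nu'=([1],\ \mu-tq,\ \mu+tq).$$
These are triples because $1-\log2>1/4$.

They are also $2$-twins. On a single edge with endpoint values $x,y$, the probability of any label sequence is a polynomial of degree at most $k$ in $\sigma(x-y)$, and equally in $\sigma(y-x)$. After integration, the terms linear in $q$ vanish by Lemma 4. Here type $0$ is the constant $L/L$. The remaining terms are even in $q$.

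The quantity $\ell(\nu)$ does not depend on $t$, and $\rho=2t\int x\,dq/\ell(\nu)$. So every $\rho\in(0,e^{-KkL}]$ is attainable.

Take $M=\lfloor m/4\rfloor$ and $\rho=40\epsilon/M$. Since $L\le2/\Delta$, for small $c$ and large $m$ we have
$$e^{-KkL}\ge\sqrt{\epsilon/m}\ge\rho .$$
Also $M\rho\le1/5$, $N\ge2^{m/2-1}$ and $\epsilon\ge2^{-m/10}$, so (2) holds for large $m$. Lemma 2 with $J=2$ gives $n>\sqrt N/80$. ∎

*Proof of Theorem 4.* Take $\mu,q$ from Lemma 4 with $L=1$, and put $\rho=\int x\,dq\ge e^{-Kk}$. Let $a$ be the action of player 1, and let $z\in\{\pm1\}^{m-1}$ collect the other actions. Draw a uniform sign $\theta$. Independently for each $a$ and each class $\{z,-z\}$, draw the common reward
$$r(a,z)=r(a,-z)\sim\mu+\theta aq .$$
Fixing one coordinate of a uniform $z$ leaves its class uniform. So a uniform $z$, together with a best action $a$, is a Nash equilibrium with unilateral coverage $4$.

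Let $E$ be the event that the $2n$ sampled values of $z$ have pairwise Hamming distances between $(m-1)/4$ and $3(m-1)/4$. Its probability is at least $1-4n^2e^{-(m-1)/8}\ge1/2$. On $E$ no class repeats. The twin computation above then shows that $\theta$ is uniform given the dataset $\mathcal D$.

Fix such a dataset and the algorithm's output $\pi$. If $z,z'$ are at distance at least $(m-1)/4$, then $\pi(z)\pi(z')\le4^{-(m-1)/4}$. So at most one of the $4n$ points in sampled classes has mass above $2^{-(m-1)/4}$. Let
$$X=\sum_z\pi(z)\big(r(1,z)-r(-1,z)\big).$$
Form $X'$ by deleting the terms of every sampled class except the class of that point, if it exists. The deleted mass and $|X-X'|$ are both at most $\zeta=4n2^{-(m-1)/4}$.

The variable $X'$ involves at most one sampled table entry. Given $\mathcal D$ and $\theta$, the unsampled entries keep their prior distribution and are independent of the sampled ones. The one sampled entry has posterior density at least $e^{-k}$ relative to its prior, because its log-likelihood is $k$-Lipschitz. Under the prior, with $\pi$ held fixed, $\theta X'$ has mean at least $2\rho(1-\zeta)$. Therefore
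$$\mathbb E[(\theta X')_+\mid\mathcal D,\theta]\ge2e^{-k}\rho(1-\zeta).$$

It follows that both $\mathbb E[X_+\mid\mathcal D]$ and $\mathbb E[X_-\mid\mathcal D]$ are at least $e^{-k}\rho(1-\zeta)-\zeta$. For $k\le cm$ and large $m$, this is at least $e^{-k}\rho/2$. The regret of player 1 is a convex combination of $X_+$ and $X_-$, with weights determined by $\pi$. Its expectation over the random game and data is thus at least $e^{-k}\rho/4$, and some game attains this bound. ∎

## B Missing Proofs in Sections 4.3 and 5

### B.1 From Scores to Equilibria

*Proof of Proposition 1.* Put $\xi=KC\sqrt{mSA\log(2mH/\delta)/n}$ and $\overline Z_{h,i}(s)=\mathbb E[Z_i\mid s_h=s]$. We may assume that $H\xi\le1$, since every Nash gap is at most $mB$.

*Concentration.* Let $\mathcal W_h$ be the class of functions $w_h$ from Section 5.3, as $f_h\ge0$ and $\pi_h$ vary freely. We claim that, with probability $1-\delta$, for all $h$, $i$ and $w\in\mathcal W_h$,
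$$C\|\widehat d^b_h-d^b_h\|_1\le\xi,\qquad\sum_{s'}\big|(\widehat{\mathbb E}-\mathbb E)[w\mathbf 1\{s_{h+1}=s'\}]\big|\le\xi,\tag{6}$$
$$\big|\widehat{\mathbb E}[w(Z_i-\widehat Z_{h,i})]-\mathbb E[w(Z_i-\overline Z_{h,i})]\big|\le G\xi.\tag{7}$$

Let $e_j$ be the $\ell_1$ error of the empirical distribution of $(s_h,a_{h,j})$ in the first half. The error of player $j$'s empirical policy, averaged over the true state distribution, is at most $2e_j$. Since $\pi^b$ is a product policy, $\|\widehat d_h^b-d_h^b\|_1\le3\sum_je_j$. Lemma 7 and $\sum_j\sqrt{|\mathcal A_j|}\le\sqrt{mA}$ give the first part of (6).

Similarly, Lemma 7 applied to $Z_i$ and to the constant $1$ gives
$$C\sum_sd_h^b(s)\,|\widehat Z_{h,i}(s)-\overline Z_{h,i}(s)|\le G\xi/2 .$$

Now condition on the first half. For positive parameters, a member of $\mathcal W_h$ has the form $\min\{\exp(\varphi-\log\widehat d_h^b),C\}$ on the support of $\widehat d_h^b$. Here $\varphi(s,\mathbf a)=\sum_j\varphi_j(s,a_j)$ ranges over a vector space of dimension at most $SA$. This subclass therefore has pseudo-dimension at most $SA$, and the other members are its pointwise limits. Multiplication by a fixed nonnegative function does not increase pseudo-dimension.

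Apply Lemma 6 with the multipliers $\mathbf 1\{s_{h+1}\in T\}$, for all $2^S$ sets $T$ of states, and with $(Z_i-\widehat Z_{h,i})_\pm$. This completes the proof of (6) and (7).

*Occupancies.* By (6), $\|f_{h+1}-\omega_h\mathbb P_h\|_1\le2\xi$ for every policy. We also have $\omega_h\le f_h\pi_h$, and a Markov kernel does not increase the mass of a positive part. Induction gives
$$\|(\omega_h-d_h^\pi)_+\|_1\le2(h-1)\xi .$$
Use the identity $\|\omega_h-d_h^\pi\|_1=2\|(\omega_h-d_h^\pi)_+\|_1+1-\|\omega_h\|_1$ and (6) to obtain
$$\|w_hd_h^b-d_h^\pi\|_1\le4H\xi+(1-\|\omega_h\|_1)_+,\qquad\|w_hd_h^b\|_1\le3.\tag{8}$$

Suppose now that $d_h^\pi\le Cd_h^b$ for all $h$. Compare $\omega_h=\min\{f_h\pi_h,C\widehat d_h^b\}$ with $d_h^\pi=\min\{d_h^\pi,Cd_h^b\}$. The $\ell_1$ error of $\omega_h$ exceeds that of $f_h$ by at most $\xi$. By induction $\|\omega_h-d_h^\pi\|_1\le3h\xi$, so
$$U(\pi)\le3H^2\xi.\tag{9}$$

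*Values.* Let $\mathrm{Adv}_{h,i}$ be the advantage function of $\pi^b$ for player $i$. Its modulus is at most $B$ at reachable states. Under $\pi^b$, the past is independent of $\mathbf a_h$ given $s_h$. Hence, on the support of $d_h^b$,
$$\mathbb E[R_i\mid s_h,\mathbf a_h]-\mathbb E[R_i\mid s_h]=\mathrm{Adv}_{h,i}(s_h,\mathbf a_h).$$
Replacing $R_i$ by $Z_i$ changes the left side by at most $2\eta$. Lemma 8, (7) and (8) now give, for all $\pi$ and $i$,
$$\big|\widehat V_i(\pi)-(V_i^\pi-V_i^{\pi^b})\big|\le BU(\pi)+\mathcal E,\qquad\mathcal E=H(G\xi+6\eta+4BH\xi).$$

The bound (9) applies to $\pi^*$ and all its unilateral deviations. Therefore
$$\text{Nash-Gap}(\widehat\pi)\le\widehat{\mathrm{Gap}}(\widehat\pi)+2m\mathcal E\le\widehat{\mathrm{Gap}}(\pi^*)+2m\mathcal E\le4m\mathcal E+12mBH^2\xi.\qquad∎$$

### B.2 From Labels to Scores

*Proof of Theorem 5.* Discard labels so that $k=\lceil Ke^B\log(2mH/\epsilon)\rceil$. With $p=\sigma(R_i(\tau)-R_i(\tau'))$, the statistic (1) has conditional mean
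$$\sum_{j\le k}\frac{p^j-(1-p)^j}{j}.$$
The full series sums to $\log\frac p{1-p}=R_i(\tau)-R_i(\tau')$. Both $p$ and $1-p$ are at most $1-1/(1+e^B)$. With $x=k/(1+e^B)\ge1$, the omitted tail has modulus at most $e^{-x}/x\le e^{-x}$.

Since $\tau'$ is independent of $\tau$, (1) is a $(1+\log k,\,e^{-x})$-score with $b_i=-V_i^{\pi^b}$. As $\log k=\widetilde O(B)$, Proposition 1 gives the result. ∎

**Lemma 5.** *Let $\Delta\le1$, and let $x_1<\dots<x_T$ have gaps at least $\Delta$. Put*
$$\Phi(x)=\prod_l\tanh^k\frac{x-x_l}2 .$$
*For every real $y$ there are real coefficients, measurable in $y$, with $|\alpha_{lj}(y)|\le e^{15k/\Delta}$ and*
$$\sigma(x-y)\big(1-\Phi(x)\Phi(y)\big)=\sum_{l=1}^T\sum_{j=0}^{k-1}\alpha_{lj}(y)\,g_j(x-x_l)\qquad\text{for all real }x .$$

*Proof.* If $y=x_l$, take $\alpha_{l0}=1$ and all other coefficients zero. Otherwise put $\lambda=e^x$, $t=e^y$, $\lambda_l=e^{x_l}$, and
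$$\Psi(z)=\prod_l\Big(\frac{z-\lambda_l}{z+\lambda_l}\Big)^k .$$
Then $\Psi(e^x)=\Phi(x)$ and $\Psi(-z)=1/\Psi(z)$. The rational function
$$z\mapsto\frac{\Psi(t)}{\Psi(z)(t-z)}\cdot\frac\lambda{\lambda+z}$$
is $O(|z|^{-2})$ at infinity, so its residues sum to zero. Its residue at $t$ is $-\sigma(x-y)$, and its residue at $-\lambda$ is $\sigma(x-y)\Phi(x)\Phi(y)$. Its other poles are the $\lambda_l$, each of order $k$. Near $\lambda_l$,
$$\frac\lambda{\lambda+z}=\sum_{j\ge0}g_j(x-x_l)\,(1-z/\lambda_l)^j .$$
The identity follows, with
$$\alpha_{lj}(y)=\operatorname*{Res}_{z=\lambda_l}\frac{\Psi(t)(1-z/\lambda_l)^j}{\Psi(z)(t-z)} .$$

To bound this residue, choose $r\in\{\Delta/8,\Delta/4\}$ at distance at least $\Delta/16$ from $|t/\lambda_l-1|$. Integrate over the circle $|z/\lambda_l-1|=r$. On and inside it, $\big|\log|z|-x_l\big|\le\Delta/2$, so it encloses no other node. If it encloses $t$, the residue there has modulus at most $1$. Since $|\Psi(t)|\le1$,
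$$|\alpha_{lj}(y)|\le1+4\max_{\text{circle}}|1/\Psi| .$$

On the circle, $|z+\lambda_{l'}|/|z-\lambda_{l'}|$ is at most $17/\Delta$ for $l'=l$, and at most $\coth(|l-l'|\Delta/4)$ otherwise. Moreover,
$$2\sum_{v\ge1}\log\coth\frac{v\Delta}4\le\frac8\Delta\int_0^\infty\log\coth u\,du=\frac{\pi^2}\Delta .$$
Hence $|1/\Psi|\le(17/\Delta)^ke^{\pi^2k/\Delta}\le e^{13k/\Delta}$, which proves the bound. ∎

*Proof of Theorem 6.* Let $\Lambda=\lceil K_0\log(2mH/\epsilon)\rceil$ for a large absolute constant $K_0$. The hypothesis gives $k/\Delta\ge\Lambda$. Replace $k$ by $\min\{k,\Lambda\}$, and then replace $\Delta$ by $k/\Lambda$. This only discards labels and weakens the resolution. We may therefore assume that $k/\Delta=\Lambda$. Fix a player $i$.

*Locating the demonstrations.* Use the pairs that consist of two demonstrations to estimate all their win probabilities within $\zeta/(13L)$. The value $\zeta\le\Delta/10$ is chosen below. By Chernoff and Hoeffding bounds, $n\ge KL^4\zeta^{-2}\log(2mL/\delta)$ suffices for all players, with probability $1-\delta/3$.

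Join two demonstrations when their estimated win probability lies in $[0.1,0.9]$. Demonstrations that are consecutive in return differ by at most $2$, and $\sigma(2)<0.89$. So this graph is connected. The logit function is $13$-Lipschitz on $[0.09,0.91]$. Summing estimated logits along a spanning tree therefore estimates every $R_i(\tau^l)+b$ within $\zeta$, where $b=-R_i(\tau^1)$.

Select a maximal $\Delta$-separated set $x_1<\dots<x_T$ of these estimates, and renumber the demonstrations accordingly, keeping $b$ fixed. Every point of $I=[b,b+B]$ is within $3\Delta$ of a selected node.

Each $x\in I$ lies in a subinterval of $I$ of length one. Covering that subinterval takes at least $1/(6\Delta)$ nodes, all within distance $4$ of $x$. Thus
$$|\Phi(x)|\le(\tanh2)^{\Lambda/6}\le e^{-\Lambda/200}\qquad(x\in I).$$

*Approximating the return.* Put $y_-=x_1-3-\Lambda$ and $y_+=x_T+3+\Lambda$. Then $y_+-y_-\le W:=B+2\Lambda+8$. For $x\in I$,
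$$\int_{y_-}^{y_+}\sigma(x-y)\,dy=\log\frac{1+e^{x-y_-}}{1+e^{x-y_+}},$$
which is within $e^{-\Lambda}$ of $x-y_-$.

Integrate Lemma 5 over $[y_-,y_+]$, and let $\beta_{lj}=\int_{y_-}^{y_+}\alpha_{lj}(y)\,dy$. These coefficients depend only on the selected nodes. They satisfy $|\beta_{lj}|\le We^{15\Lambda}$ and
$$\Big|\sum_{l,j}\beta_{lj}\,g_j(x-x_l)-(x-y_-)\Big|\le(W+1)e^{-\Lambda/200}\qquad(x\in I).\tag{10}$$

*The score.* Use the pairs whose first member $\tau$ comes from $\pi^b$ and whose second member is a demonstration. With probability $1-\delta/3$ there are at least $n/8$ of them. Conditionally on the pairs used above, they are i.i.d.

Set $Z_i=L\beta_{lj}$ if the demonstration is the selected $\tau^l$ and $\tau$ first wins at player $i$'s label $j+1\le k$. Otherwise set $Z_i=0$. Then
$$\mathbb E[Z_i\mid\tau]=\sum_{l,j}\beta_{lj}\,g_j\big(R_i(\tau)-R_i(\tau^l)\big).$$
Each $g_j$ is $1$-Lipschitz, because $g_j'=\sigma(1-\sigma)^{j+1}-j\sigma^2(1-\sigma)^j$ is a difference of two terms in $[0,1]$. Applying (10) at $x=R_i(\tau)+b$ shows that $Z$ is a $(G,\eta)$-score with
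$$G=LWe^{15\Lambda},\qquad\eta=(W+1)e^{-\Lambda/200}+kG\zeta .$$

For large $K_0$, the first term of $\eta$ is at most $c\epsilon/(mH)$. Choose $\zeta=\min\{\Delta/10,\ c\epsilon/(mHkG)\}$. Since $k\le\Lambda$, $1/\Delta\le\Lambda$ and $B\le H$, both $G$ and $1/\zeta$ are polynomial in $m,H,L,1/\epsilon$. Proposition 1, with failure probability $\delta/3$, completes the proof. ∎

### B.3 Auxiliary Lemmas

**Lemma 6** (Li et al., 2001). *Let $\mathcal F$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $d\ge1$. For $n$ i.i.d. samples, with probability $1-\delta$,*
$$\sup_{f\in\mathcal F}|(\widehat{\mathbb E}-\mathbb E)f|\le K\sqrt{(d+\log(1/\delta))/n}.$$

**Lemma 7.** *Let $X$ take at most $d$ values, and let $|Y|\le G$. For $n$ i.i.d. copies of $(X,Y)$, with probability $1-\delta$,*
$$\sum_x\big|(\widehat{\mathbb E}-\mathbb E)[Y\mathbf 1\{X=x\}]\big|\le KG\sqrt{(d+\log(1/\delta))/n}.$$

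*Proof.* Write the sum as a maximum over $2^d$ sign vectors, and apply Hoeffding's inequality with a union bound. ∎

**Lemma 8** (Performance difference; Kakade and Langford, 2002). *Let $\mathrm{Adv}_{h,i}=Q_{h,i}^{\pi^b}-V_{h,i}^{\pi^b}$. For every policy $\pi$,*
$$V_i^\pi-V_i^{\pi^b}=\sum_h\sum_{s,\mathbf a}d_h^\pi(s,\mathbf a)\,\mathrm{Adv}_{h,i}(s,\mathbf a).$$
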